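\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite,times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{A Short Proof of Local Differential Privacy\\ for Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Seif, Tandon and Li that analog gradient aggregation over a Gaussian multiple access channel gives each of $K$ users local differential privacy (LDP) with leakage $\mathcal{O}(1/\sqrt{K})$. Their proof delegates the analysis to the Gaussian mechanism theorem. We give a proof of a few lines from the definition of LDP, with the same constants. It differentiates the probability of an output event along a line segment and integrates a linear differential inequality. The original statement puts no restriction on the leakage, and it is false when the leakage is large. Our argument covers more than the classical range $\epsilon\le 1$, and the same derivative gives the statement in every remaining case in which it is true. We also prove the accompanying convergence bounds directly, with half the original constant.
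\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, a parameter server (PS) trains a model using updates that users compute on their own data. When the users share a wireless medium, the channel itself can add up their gradients \cite{amiri}. Seif, Tandon and Li \cite{stl} observed that it also adds up their artificial noise, so that each user is protected by the noise of all the others. Their main theorem \cite[Theorem 1]{stl} quantifies this protection. Its proof computes a sensitivity and then quotes the Gaussian mechanism theorem of Dwork and Roth \cite[Theorem A.1]{dr}, which contains all of the analytic work.

Existing analyses of the Gaussian mechanism fall into three groups: a) tail bounds for the privacy loss, i.e., the log-likelihood ratio of two output distributions \cite{dr,leny}; b) moment bounds for the privacy loss, followed by a conversion theorem \cite{bs,mironov,cks}; and c) exact computations based on likelihood ratio tests \cite{bw,drs}. Recent papers continue to use these routes \cite{lafferty,auddy}. The Gaussian mechanism theorem assumes $\epsilon<1$, and its formula is known to fail for large $\epsilon$ \cite{bw,zhao}. This hypothesis is omitted in \cite{stl}.

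A separate line of work controls Gaussian averages through their derivatives. Integrating a gradient estimate along a path is the classical way to prove a Harnack inequality \cite{liyau}. The sharp gradient estimate for a Gaussian average of a bounded function goes back to Bakry and Ledoux \cite{bl}, and Salman et al.\ \cite[Lemma 2]{salman} used such an estimate to certify the robustness of smoothed classifiers.

This suggests a question: \textit{Can the guarantee of \cite{stl}, with its exact constants, be read off from a single derivative?}

\medskip
\noindent\textbf{Main Contributions}: We show that it can. As the mean of the received signal moves along a line, the probability $p$ of any event satisfies $p'\le ap+\delta/3$, where $a=\sqrt{2\log(1.25/\delta)}$. Integrating this inequality proves the theorem of \cite{stl} for every leakage up to $\log(1+3a)$, a number which always exceeds $1$ (Theorem \ref{thm:privacy}(a)). The derivative formula is standard. The step that we have not seen elsewhere is to truncate it at the fixed level $a$, which produces the classical calibration at once.

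For larger leakage, we recover the exact criterion of Balle and Wang \cite[Theorem 8]{bw} from the same derivative (Theorem \ref{thm:privacy}(b)). Hence no true case of the original statement is left out. Section \ref{sec:examples} exhibits a false case. For completeness we also prove the convergence theorems of \cite{stl}, using standard ideas. None of our proofs relies on a cited result.

\section{System Model \& Problem Statement}

We use the model of \cite{stl}. Norms are Euclidean and logarithms are natural.

\medskip
\noindent\textit{Wireless Channel Model}: In iteration $t$, user $k\in\{1,\dots,K\}$ sends a $d$-dimensional vector $\mathbf{x}_{k,t}$, and the PS observes
\[
\mathbf{y}_t=\sum_{k=1}^K h_k\mathbf{x}_{k,t}+\mathbf{m}_t,\qquad \mathbf{m}_t\sim\mathcal{N}(0,\sigma_m^2\mathbf{I}_d),\quad \sigma_m>0 .
\]
The gains $h_k=|h_k|e^{\mathrm{i}\phi_k}\neq0$ are fixed, and user $k$ has power parameter $P_k>0$.

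\medskip
\noindent\textit{Federated Learning Problem}: The objective $F$ is the average of $K$ local losses. Given the current model $\w_t\in\R^d$, user $k$ computes the gradient $\g_k(\w_t)$ of its local loss from its dataset $\mathcal{D}_k$. Thus $\nabla F=\frac1K\sum_k\g_k$. The standing assumption is
\begin{equation}\label{eq:L}
\|\g_k(\w_t)\|\le L\quad\text{for every user and every admissible dataset.}
\end{equation}
The PS forms an estimate $\hat\g_t$ of $\nabla F(\w_t)$ and sets $\w_{t+1}=\w_t-\eta_t\hat\g_t$, for $t=1,2,\dots$

\begin{definition}[$(\epsilon,\delta)$-LDP per iteration]
Fix $\w_t$ and the datasets of all users except $k$. Let $\mathbf{y}_t$ and $\mathbf{y}_t'$ be the received signals when user $k$ holds $\mathcal{D}_k$ and $\mathcal{D}_k'$. User $k$ has $(\epsilon,\delta)$-LDP if, for all such choices and all measurable $S\subseteq\R^d$,
\[
\Pr(\mathbf{y}_t\in S)\le e^{\epsilon}\Pr(\mathbf{y}'_t\in S)+\delta .
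\]
\end{definition}

\noindent\textbf{Problem Statement.} We want to derive the privacy and convergence guarantees of the scheme below from these definitions and calculus alone.

\section{Main Results \& Discussions}

We first recall the scheme of \cite{stl}. We then prove its privacy guarantee and compare the proof with earlier ones. Convergence is treated last.

\subsection{The Aligned Transmission Scheme}

Let $\Gamma=\min_j|h_j|^2P_j$ and $\alpha_k=\Gamma/(|h_k|^2P_k)$. User $k$ chooses $\beta_k\in[0,1-\alpha_k]$ and sends
\[
\mathbf{x}_{k,t}=e^{-\mathrm{i}\phi_k}\Big[\frac{\sqrt{\alpha_kP_k}}{L}\,\g_k(\w_t)+\sqrt{\beta_kP_k}\,\mathbf{n}_{k,t}\Big],\qquad \mathbf{n}_{k,t}\sim\mathcal{N}(0,\mathbf{I}_d).
\]
All noise vectors are independent. Therefore
\begin{equation}\label{eq:y}
\mathbf{y}_t=c\sum_{k=1}^K\g_k(\w_t)+\sigma\mathbf{z}_t,\qquad c=\frac{\sqrt\Gamma}{L},\qquad \sigma^2=\sum_{j=1}^K|h_j|^2\beta_jP_j+\sigma_m^2,
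\end{equation}
where $\mathbf{z}_t\sim\mathcal{N}(0,\mathbf{I}_d)$ is independent of $\w_t$. The estimate at the PS is $\hat\g_t=\mathbf{y}_t/(Kc)$.

\subsection{Local Differential Privacy Analysis}

Let $\varphi$ be the standard normal density, and let $Q(b)=\int_b^\infty\varphi$. For $\delta\in(0,1]$, put
\[
a=\sqrt{2\log(1.25/\delta)},\qquad r=2\sqrt\Gamma/\sigma .
\]
Theorem 1 of \cite{stl} asserts that each user $k$ has $(\epsilon_k,\delta)$-LDP per iteration, with
\begin{equation}\label{eq:eps}
\epsilon_k=ar=\frac{2\sqrt{\min_j|h_j|^2P_j}}{\sqrt{\sum_{j=1}^K|h_j|^2\beta_jP_j+\sigma_m^2}}\sqrt{2\log\frac{1.25}{\delta}} .
\end{equation}

\begin{theorem}\label{thm:privacy}
Let $\delta\in(0,1]$, and let $\epsilon_k$ be given by \eqref{eq:eps}.
\begin{itemize}
\item[(a)] Each user $k$ has $\big(\epsilon_k,\frac{e^{\epsilon_k}-1}{3a}\,\delta\big)$-LDP per iteration. In particular, it has $(\epsilon_k,\delta)$-LDP whenever $\epsilon_k\le\log(1+3a)$, and this includes every $\epsilon_k\le1$.
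\item[(b)] For $\epsilon_k$ of any size, user $k$ has $(\epsilon_k,\delta)$-LDP if
\[
D(r)\triangleq Q(a-r/2)-e^{ar}Q(a+r/2)\le\delta .
\]
This condition is also necessary if $\g_k(\w_t)$ can take two opposite values of norm $L$, as \eqref{eq:L} allows.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
By \eqref{eq:L} and \eqref{eq:y}, the vectors $\mathbf{y}'_t/\sigma$ and $\mathbf{y}_t/\sigma$ are Gaussian with covariance $\mathbf{I}_d$, and their means are at most $2cL/\sigma=r$ apart. Write these means as $\bt$ and $\bt+\ell\mathbf{e}$, with $\|\mathbf{e}\|=1$ and $0\le\ell\le r$. Fix a measurable set $S$ and let $\mathbf{z}\sim\mathcal{N}(0,\mathbf{I}_d)$. The event $A_s=\{\bt+s\mathbf{e}+\mathbf{z}\in S\}$ has probability
\[
p(s)=(2\pi)^{-d/2}\int_S e^{-\|\mathbf{y}-\bt-s\mathbf{e}\|^2/2}\,d\mathbf{y},
\]
and we must compare $p(\ell)$ with $p(0)$.

Let $\xi=\langle\mathbf{e},\mathbf{z}\rangle\sim\mathcal{N}(0,1)$. Differentiate under the integral sign, which the Gaussian decay permits, and split the resulting expectation at $\xi=a>0$:
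\begin{equation}\label{eq:key}
p'(s)=\E[\xi\one_{A_s}]\le a\,p(s)+\E[\xi\one_{\xi>a}]=a\,p(s)+\varphi(a).
\end{equation}
Here $\varphi(a)=\delta/(1.25\sqrt{2\pi})\le\delta/3$. Thus $\log\big(p+\frac{\delta}{3a}\big)$ has derivative at most $a$, and so
\[
p(\ell)+\frac{\delta}{3a}\le e^{ar}\Big(p(0)+\frac{\delta}{3a}\Big).
\]
Since $ar=\epsilon_k$, this is the stated guarantee. Finally, $a\ge\sqrt{2\log1.25}>2/3$, so $\log(1+3a)>\log3>1$.
\end{proof}

Part (a) already contains everything that the proof in \cite{stl} establishes. Part (b) is needed only for leakage above $\log(1+3a)$. Its proof lets the splitting level depend on $s$, as in \cite{salman}, and ends with the maximization in \cite[Corollary 2.13]{drs}.

\begin{proof}[Proof of (b)]
If $S$ or its complement is a null set, then $p$ is constant and there is nothing to prove. Otherwise $0<p<1$, and we can write $p(s)=Q(b(s))$. The events $A_s$ and $\{\xi>b\}$ are equally likely, and $(\xi-b)(\one_{A_s}-\one_{\xi>b})\le0$ pointwise. Taking expectations gives
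\[
-\varphi(b)\,b'=p'=\E[\xi\one_{A_s}]\le\E[\xi\one_{\xi>b}]=\varphi(b).
\]
Hence $b'\ge-1$. With $x=b(0)$, it follows that
\[
p(\ell)-e^{ar}p(0)\le Q(x-r)-e^{ar}Q(x).
\]
The right side has derivative $\varphi(x)(e^{ar}-e^{xr-r^2/2})$ in $x$. It is therefore largest at $x=a+r/2$, where it equals $D(r)$. Conversely, opposite gradients of norm $L$ give $\ell=r$, and then the half-space $S=\{\mathbf{y}:\langle\mathbf{y}-\bt,\mathbf{e}\rangle>a+r/2\}$ gives $p(\ell)-e^{ar}p(0)=D(r)$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
The tail route finds the law of the privacy loss, shows that a tail bound for it implies privacy, and must then prove $Q(a-r/2)\le\delta$. In \cite{dr}, the last step uses a Mills ratio bound and several numerical estimates. The shortest variant we know uses the inequality $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, absorbs the shift $r/2$, and treats $a<r/2$ separately. The moment route needs the R\'enyi divergences, a conversion theorem and a choice of order. The exact route arrives at $D(r)$, which still has to be estimated to obtain \eqref{eq:eps}.

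In part (a), the single line \eqref{eq:key} replaces these steps. The shift $r/2$ never arises, and the only integral evaluated is $\int_a^\infty x\varphi(x)\,dx=\varphi(a)$. The argument is a continuous analogue of the usual proof of group privacy. It explains the product form of \eqref{eq:eps}: leakage accumulates at rate $a$ over a distance $r$.
\end{remark}

\begin{remark}[The range of validity]\label{rem:range}
Since $e^{ar}\varphi(a+r/2)=\varphi(a-r/2)$ and $\varphi(a+r/2)=\E[\xi\one_{\xi>a+r/2}]>aQ(a+r/2)$, we have
\begin{align}
D'(r)&=e^{ar}\big[\varphi(a+r/2)-aQ(a+r/2)\big]>0,\nonumber\\
D(r)&\ge Q(a-r/2)-\varphi(a-r/2)/a .\label{eq:lower}
\end{align}
Thus $D$ increases from $0$ to $1$ on $[0,\infty)$. For each $\delta<1$, the assertion of \cite{stl} therefore holds under \eqref{eq:L} exactly up to the finite leakage $aD^{-1}(\delta)$, and Theorem \ref{thm:privacy} proves it on this whole interval.
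\end{remark}

\begin{remark}[Scaling with $K$]
Suppose that at least $\rho K$ users have $|h_j|^2\beta_jP_j\ge\gamma$, for constants $\rho,\gamma>0$. Then
\[
\epsilon_k\le\frac{2a}{\sqrt K}\sqrt{\frac{\Gamma}{\rho\gamma}} .
\]
For fixed $\delta$ and bounded $\Gamma$, this is the $\mathcal{O}(1/\sqrt K)$ law of \cite{stl}, and part (a) alone proves it for all large $K$. We use a fraction of the users in place of the minimum over all users in \cite[Remark 1]{stl}. That minimum is zero, because the weakest user has $\alpha_j=1$ and hence $\beta_j=0$.
\end{remark}

\subsection{Convergence Rate and Noise Allocation}

Let $\w^*$ minimize $F$. As in \cite{rss}, we call $F$ $\mu$-smooth with respect to $\w^*$ if $F(\w)-F(\w^*)\le\frac\mu2\|\w-\w^*\|^2$ for all $\w$.

\begin{theorem}\label{thm:conv}
Let $F$ be $\lambda$-strongly convex and $\mu$-smooth with respect to $\w^*$, and let $\eta_t=1/(\lambda t)$. For every $T\ge1$,
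\begin{equation}\label{eq:conv}
\E[F(\w_T)]-F(\w^*)\le\frac{\mu}{\lambda^2T}\Big[L^2+\frac{d}{K^2c^2}\Big(\sum_{k=1}^K|h_k|^2\beta_kP_k+\sigma_m^2\Big)\Big].
\end{equation}
\end{theorem}

The proof is in Appendix I. Theorem 2 of \cite{stl}, which is obtained by quoting \cite{rss}, has $2\mu$ in place of $\mu$. We next recover the noise allocation of \cite[Theorem 3]{stl}.

\begin{theorem}\label{thm:opt}
Let $\bar\epsilon_1,\dots,\bar\epsilon_K>0$ be privacy targets whose minimum $\bar\epsilon$ satisfies $\bar\epsilon\le\log(1+3a)$ or $D(\bar\epsilon/a)\le\delta$. Put $\Psi=4\Gamma a^2/\bar\epsilon^2-\sigma_m^2$ and $\lambda_k=|h_k|^2P_k(1-\alpha_k)$, and suppose that $\sum_k\lambda_k\ge\Psi$. With $x^+=\max(x,0)$, define
\[
Z_k=\min\Big[\lambda_k,\Big(\Psi-\sum_{i<k}Z_i\Big)^+\Big],\qquad \beta_k=\frac{Z_k}{|h_k|^2P_k}.
\]
This allocation minimizes the bound \eqref{eq:conv} subject to $\epsilon_k\le\bar\epsilon_k$ for all $k$. It gives each user $(\bar\epsilon_k,\delta)$-LDP per iteration, and
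\[
\E[F(\w_T)]-F(\w^*)\le\frac{\mu}{\lambda^2T}\Big[L^2+\frac{d}{K^2c^2}\big(\Psi^++\sigma_m^2\big)\Big].
\]
\end{theorem}

\begin{proof}
The bound \eqref{eq:conv} increases with the nonnegative sum $\sum_k|h_k|^2\beta_kP_k$. By \eqref{eq:eps}, the constraints say exactly that this sum is at least $\Psi$, so no allocation does better than $\Psi^+$. The stated allocation is admissible because $0\le Z_k\le\lambda_k$. By induction, $\sum_{i\le k}Z_i=\min(\sum_{i\le k}\lambda_i,\Psi^+)$, so its total is $\Psi^+$. Privacy follows from $\epsilon_k\le\bar\epsilon$, Theorem \ref{thm:privacy} and the monotonicity of $D$ (Remark \ref{rem:range}).
\end{proof}

\section{Numerical Examples}\label{sec:examples}

Take $\delta=10^{-4}$, so that $a\approx4.34$. Theorem \ref{thm:privacy}(a) then covers all $\epsilon_k\le2.6$. This includes the value $\epsilon_k=1.2$ used in the simulations of \cite{stl}, which lies outside the hypothesis of \cite[Theorem A.1]{dr}. At that value, part (a) gives $(1.2,\,1.8\times10^{-5})$-LDP.

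To see that some restriction is needed, keep $\delta=10^{-4}$, and let $\sigma_m=1$ and $|h_j|^2P_j=25$ for all $j$. Then every $\beta_j$ is zero and $r=10$. For the squared loss $(\w^{\mathsf T}\mathbf{u}-v)^2$ at $\w_t=0$, the gradient is $-2v\mathbf{u}$. Admit the data points with $2|v|\,\|\mathbf{u}\|\le L$. Changing the sign of the label at a point where equality holds gives opposite gradients of norm $L$. Since $a<r/2$, inequality \eqref{eq:lower} yields
\[
D(10)\ge\frac12-\frac{\varphi(0)}{a}>0.4 .
\]
By Theorem \ref{thm:privacy}(b), the scheme does not give $(\epsilon_k,10^{-4})$-LDP in this example.

\section{Conclusion \& Future Directions}

The privacy theorem of Seif, Tandon and Li follows from the inequality $p'\le ap+\varphi(a)$, on a range larger than the one supported by their proof. The same derivative determines exactly where their formula stops being valid.

Part (a) uses the noise distribution only through a truncated mean of its score $\xi$. It may therefore be useful for channels with non-Gaussian interference, where the law of the privacy loss is hard to compute.

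\section*{Appendix I: Proof of Theorem \ref{thm:conv}}

We combine the standard one-step recursion \cite{njls,rss} with a weighted telescoping sum, a device used for averaged iterates in \cite{lsb}.

Let $G^2=L^2+d\sigma^2/(Kc)^2$ and $R_t=\E\|\w_t-\w^*\|^2$. By \eqref{eq:L} and \eqref{eq:y}, we have $\E[\hat\g_t\mid\w_t]=\nabla F(\w_t)$ and $\E\|\hat\g_t\|^2\le G^2$. Strong convexity gives
\[
\langle\nabla F(\w),\w-\w^*\rangle\ge\lambda\|\w-\w^*\|^2 .
\]
By Cauchy--Schwarz, this implies $R_t\le L^2/\lambda^2$ for every $t$. Expanding the square in the update gives $R_{t+1}\le(1-2/t)R_t+G^2/(\lambda t)^2$. Since $t(t-2)\le(t-1)^2$, we obtain
\[
t^2R_{t+1}\le(t-1)^2R_t+G^2/\lambda^2 .
\]
For $T\ge2$, summing over $1\le t\le T-1$ yields
\[
R_T\le\frac{G^2}{\lambda^2(T-1)}\le\frac{2G^2}{\lambda^2T}.
\]
The final bound also holds for $T=1$, because $R_1\le L^2/\lambda^2$. Smoothness gives $\E[F(\w_T)]-F(\w^*)\le\frac\mu2R_T$, and \eqref{eq:conv} follows. \qed

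\medskip
A strongly convex function cannot have bounded gradients on all of $\R^d$, so assumption \eqref{eq:L}, taken from \cite{stl}, needs some care here. The proof above covers both usual readings of it. First, it uses only $\E\|\nabla F(\w_t)\|^2\le L^2$. Second, it is unchanged if the iterates are projected onto a closed convex set that contains $\w_1$ and $\w^*$ and on which \eqref{eq:L} holds, since projection does not increase the distance to $\w^*$.

\end{document}
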